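# The integrality gap of the set-partitioning formulation for robust capacitated vehicle routing with knapsack uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the set-partitioning bound can be from the optimum of the robust Capacitated Vehicle Routing Problem (CVRP). There are $n$ customers, split into $s$ regions with one uncertainty budget each. Costs are symmetric and metric, and the number of vehicles is free. We prove that the worst-case integrality gap is $(\log s+\log\log n)^{1-o(1)}$. The upper bound $O(\log s+\log\log n)$ comes with an approximation algorithm that is polynomial for fixed $s$. For the partitioned budget polytope, the gap as a function of $s$ is $\Theta(\log s)$, and so is the best approximation ratio for fixed $s$ unless $\mathcal{NP}=\mathcal{RP}$. With many regions, the gap reaches $\Omega(\log n/\log\log n)$ on tree metrics. For the budget polytope of Bertsimas and Sim, the gap is $O(\log\log n)$, and it can be $\Omega(\log\log n/(\log\log\log n)^2)$ even in the Euclidean plane with a single deviating demand. The lower bounds use deviations much larger than the nominal demands.

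Keywords: robust optimization, vehicle routing, set partitioning, integrality gap, approximation algorithms

## 1. Introduction

The most successful exact algorithms for vehicle routing rest on the set-partitioning formulation, which has one variable per feasible route. Its linear relaxation is very tight in practice. For the deterministic CVRP with metric costs and a free number of vehicles, this has a worst-case counterpart: the optimum is at most $3.5$ times the bound, as is true even for a weaker edge relaxation (Blauth et al. 2023, Section 7).

In the robust CVRP, each route must respect the capacity for every demand vector in an uncertainty set (Gounaris et al. 2013, Subramanyam et al. 2020). Pessoa et al. (2018) consider knapsack uncertainty, which includes the budget polytope of Bertsimas and Sim (2003) and the partitioned polytope of Gounaris et al. (2013). They rewrite the problem as a deterministic one with several vehicle types and solve it by branch-and-cut-and-price. Their average gaps before cuts are about two to three percent. This suggests that knapsack uncertainty leaves the formulation as strong, and the problem as tractable, as in the deterministic case. Without routing costs, constant ratios are indeed known under budgeted uncertainty (Bougeret et al. 2022). With routing costs, we know of no earlier bound on the gap better than the $O(\log n)$ valid for every set covering problem, and of no superconstant lower bound.

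The closest earlier analysis concerns inventory routing. Building on Nagarajan and Shi (2016), Bosman and Olver (2020) round a covering relaxation of that problem with a doubly logarithmic loss; see Levi et al. (2026) for a recent account. We show that the vehicle types created by one budget behave like the days of a planning horizon. Several budgets create a second and different source of loss.

The main result of this paper determines the integrality gap for all $n$ and $s$, up to lower-order factors. For symmetric metric costs and a free number of vehicles, our contributions are the following.

1. We round any fractional solution with a loss of $O(\log s+\log\log n)$, and of $O(\log s)$ for the partitioned polytope. This gives approximation algorithms whose time is polynomial in the input size and the number of vehicle types.
2. We show that $\log s$ is the right order for the partitioned polytope, both for the gap and, unless $\mathcal{NP}=\mathcal{RP}$, for polynomial-time approximation with $s$ fixed.
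3. We show that with many regions the gap can be $\Omega(\log n/\log\log n)$ on a tree, almost as large as for general set covering.
4. We show that the gap is unbounded in the Euclidean plane when a single demand may deviate. The rate, $(\log\log n)^{1-o(1)}$, nearly matches the upper bound for arbitrary metrics.

Section 2 gives the model and Section 3 the rounding algorithm. Sections 4 and 5 present the lower bounds for the partitioned and the budget polytope, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Robust model

Let $V^0=\{1,\dots,n\}$ be the customers and let $0$ be the depot. The costs $c_{ij}\ge 0$ are symmetric and satisfy the triangle inequality. Several customers may share a location. Vehicles have capacity $C>0$, and each customer fits alone in a vehicle. We leave the number of vehicles free, since otherwise feasibility is already $\mathcal{NP}$-hard. In asymptotic bounds, $\log x$ means $\max\{1,\ln x\}$.

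### 2.1. Uncertainty polytopes

The customers are partitioned into regions $V_1,\dots,V_s$, and $k(i)$ is the region of $i$. Given $\bar d,\hat d,b\ge0$ and $w>0$, let
$$\mathcal D^{knap}=\Big\{d \;\Big|\; d_i=\bar d_i+\eta_i\hat d_i,\ \eta\in[0,1]^n,\ \sum_{i\in V_k}w_i\eta_i\le b_k,\ k=1,\dots,s\Big\}.$$
The budget polytope $\mathcal D^{card}$ is the case $s=1$, $w=1$, $b_1=\Gamma$. The partitioned polytope $\mathcal D^{part}$ is the case $w=\hat d$.

The *load* of $S\subseteq V^0$ is $f(S)=\max_{d\in\mathcal D^{knap}}\sum_{i\in S}d_i$, and $S$ is *feasible* if $f(S)\le C$. Loads are additive across regions. Define
$$d_i(t)=\bar d_i+\max\{0,\hat d_i-w_it\},\qquad \Theta_k=\{0\}\cup\{\hat d_i/w_i: i\in V_k\},\qquad \Theta=\textstyle\prod_k\Theta_k.$$
Linear programming duality gives (Pessoa et al. 2018, Section 2.2)
$$f(S)=\min_{\theta\in\Theta}\Big\{b^\top\theta+\sum_{i\in S}d_i(\theta_{k(i)})\Big\}.\tag{1}$$
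The elements of $\Theta$ are the *vehicle types*. For $\mathcal D^{part}$, we have $\Theta_k\subseteq\{0,1\}$.

### 2.2. Set partitioning formulation

Let $R$ be the set of elementary routes with a feasible customer set, and let $c_r$ be the cost of route $r$. The relaxation is
$$z_{LP}=\min\Big\{c(\lambda)=\sum_{r\in R}c_r\lambda_r \;\Big|\; \sum_{r\ni i}\lambda_r=1\ (i\in V^0),\ \lambda\ge0\Big\},$$
and $z_{IP}$ is the optimum for integer $\lambda$. The *gap* is $z_{IP}/z_{LP}$. Removing customers from a route preserves feasibility and does not increase its cost. Hence the equalities may be replaced by "$\ge 1$".

Our lower bounds use two special cases of the model.

**Lemma 1.** *(a) The rule "a route serves at most $C$ regions" is an instance of $\mathcal D^{part}$.*

*(b) Give each customer a window $[t_i,t_i']$ of positive integer days. The rule "the windows of a route have a common day" is an instance of $\mathcal D^{card}$ with $\Gamma=1$.*

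*Proof.* For (a), take $\bar d=0$, $\hat d=1$ and $b=1$. For (b), take $C=1$, $\hat d_i=1-(2n)^{-t_i}$ and $\bar d_i=(2n)^{-t_i'}/n$. With $t=\max_{i\in S}t_i$, the set $S$ is feasible iff $\sum_{i\in S}(2n)^{-t_i'}/n\le(2n)^{-t}$. This holds iff $t_i'\ge t$ for all $i\in S$. □

## 3. Rounding algorithm

**Theorem 1.** *Any fractional solution $\lambda$ can be rounded in polynomial time to an integer solution of cost $O(\log s+\log\log n)\,c(\lambda)$. For $\mathcal D^{part}$, the cost is $O(\log s)\,c(\lambda)$.*

We use the classical tour splitting bound (Altinkemer and Gavish 1987).

**Lemma 2.** *Consider a tour through the depot whose customers have sizes $\sigma_i\ge0$. At an extra cost of at most $4\sum_ic_{0i}\sigma_i$, it can be split into routes that have one customer or total size at most $1$.*

*Proof.* Lay out the customers as consecutive intervals of lengths $\sigma_i$, and cut at a uniformly random translate of $\mathbb Z$. A customer $i$ that is cut is served alone, and the tour is broken there. This costs at most $4c_{0i}$ and has probability at most $\sigma_i$. □

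The proof of Theorem 1 follows Nagarajan and Shi (2016) and Bosman and Olver (2020) in filtering, halving intervals and oversampling. The bound in Step 3 is the one for greedy online Steiner trees (Imase and Waxman 1991).

*Proof of Theorem 1.* **Step 1: two kinds of routes.** In each route, at most one region has load above $C/2$. If there is one, its customers form a *single* route. Merge the other regions greedily into *shared* routes of load at most $C/2$, until no two can be merged. Each route yields at most three routes, so the new solution, still denoted by $\lambda$, costs at most three times as much.

For each route $r$, let $\theta(r)$ attain (1), with $\theta_k(r)=0$ for unvisited regions. Put $C_r=C-b^\top\theta(r)$ if $r$ is single and $C_r=C/2$ if $r$ is shared. For every customer $i$, define
$$\sigma_i(r)=d_i(\theta_{k(i)}(r))/C_r,$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. Then $\sum_{i\in r}\sigma_i(r)\le1$. Since $C_r\le C-b^\top\theta(r)$, every set $S$ with $\sum_{i\in S}\sigma_i(r)\le 1$ is feasible. Let $\bar\sigma_i=\sum_{r\ni i}\lambda_r\sigma_i(r)$. As $2c_{0i}\le c_r$ for $i\in r$,
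$$\sum_i2c_{0i}\bar\sigma_i\le c(\lambda).\tag{2}$$

**Step 2: classes.** Say that $r$ *suits* $i$ if $\sigma_i(r)\le2\bar\sigma_i$. The routes that contain and suit $i$ have weight at least $1/2$. Choose for $i$ a kind, single or shared, for which they have weight at least $1/4$.

Let $k=k(i)$. A route of that kind visiting $V_k$ suits $i$ iff $t=\theta_k(r)$ satisfies $d_i(t)\le2\bar\sigma_i(C-b_kt)$ in the single case, or $d_i(t)\le\bar\sigma_iC$ in the shared case. Since $d_i$ is convex, these values form an interval $I_i$ of $\Theta_k$.

Fix a balanced binary search tree on $\Theta_k$, and let $p$ be its highest node in $I_i$. Then $I_i$ lies in the subtree of $p$. Choose one side, $J_i=I_i\cap[0,p]$ or $J_i=I_i\cap[p,\infty)$, such that
$$R_i=\{r\ni i \mid r\text{ has the chosen kind},\ \theta_k(r)\in J_i\}$$
has weight at least $1/8$. Customers with the same region, kind, node and side form a *class*.

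The intervals $J_i$ of a class are nested, and we order the class by increasing interval. If $j$ equals or precedes $i$, then every route of $R_j$ suits $i$. Moreover, a given route belongs to sets $R_i$ from at most $H=2s\lceil\log_2(n+2)\rceil$ classes.

**Step 3: pointers.** Let each customer $i$ point to the nearest among the depot and its predecessors in its class. Let $\delta_i$ be that distance. Among the customers of one class on a route $r$, take the $j$ largest values of $\delta_i$, the smallest being $\delta$. These customers and the depot are at pairwise distance at least $\delta$, so $\delta\le c_r/(j+1)$. Thus the values of this class on $r$ sum to at most $c_r\ln(n+1)$, and
$$\sum_i\delta_i\le8\sum_i\sum_{r\in R_i}\lambda_r\delta_i\le G\,c(\lambda),\qquad G=8H\ln(n+1).\tag{3}$$

For $\mathcal D^{part}$, take $J_i$ to be a single value in $I_i\subseteq\{0,1\}$ instead, and define classes by region, kind and value. Any order of a class $K$ is then allowed. Choose the order of Prim's algorithm from the depot, so that $\sum_{i\in K}\delta_i$ is the cost of a minimum spanning tree of $K\cup\{0\}$. This cost is $\int_0^\infty n_x\,dx$, where $n_x$ counts the components without the depot formed by the edges of length at most $x$.

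Shortcut the routes of $\bigcup_{i\in K}R_i$ to $K\cup\{0\}$. They enter each such component with weight at least $1/8$, along edges longer than $x$. Integrating over $x$, the tree costs at most $8$ times their fractional cost. Each route is counted for at most $s$ classes, so $\sum_i\delta_i\le G\,c(\lambda)$ now holds with $G=8s$.

**Step 4: sampling.** Let $\rho=\lceil\ln G\rceil$, and select each route independently with probability $\min\{1,8\rho\lambda_r\}$. If a route of $R_i$ is selected, assign $i$ to one such route. Otherwise $i$ is *missed*, which has probability at most $e^{-\rho}$, and we buy its pointer edge twice.

A missed customer $j$ pointing to the depot starts a new tour, with the sizes $\sigma(r)$ of some $r\in R_j$. Every other missed customer joins the tour of the customer it points to. By Step 2, each customer $i$ has size at most $2\bar\sigma_i$ in its tour. Shortcut the tours and apply Lemma 2. The resulting routes are feasible, and by (2) their expected cost is at most
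$$(8\rho+2e^{-\rho}G+4)\,c(\lambda)=O(\log G)\,c(\lambda).$$
The method of conditional expectations makes the algorithm deterministic. □

The relaxation need not be solved exactly. The next result is proved in Appendix A.1.

**Proposition 1.** *A fractional solution of cost at most $4z_{LP}$ can be found in time polynomial in the input size and $|\Theta|$.*

**Corollary 1.** *There is an $O(\log s+\log\log n)$-approximation for $\mathcal D^{knap}$ that is polynomial for fixed $s$. For $\mathcal D^{part}$, there is an $O(\log s)$-approximation in time $2^{O(s)}$ times a polynomial.*

## 4. Lower bounds for $\mathcal D^{part}$

Both constructions of this section use Lemma 1(a). A customer is a pair $(y,k)$, located at a *site* $y$ and belonging to region $k$.

### 4.1. A fixed number of regions

**Theorem 2.** *There is $\varepsilon>0$ such that, for every sufficiently large $s$, some instance of $\mathcal D^{part}$ with at most $s$ regions has gap at least $\varepsilon\ln s$. For each such $s$, no polynomial-time algorithm has ratio $\varepsilon\ln s$ unless $\mathcal{NP}=\mathcal{RP}$.*

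We reduce from set covering. Let $(U,\mathcal S)$ be a set system in which each set has at most $\Delta$ elements and each element lies in between $1$ and $\Delta$ sets. Let $\tau$ and $\tau^*$ be its integer and fractional cover numbers.

**Proposition 2.** *For fixed large $\Delta$, a randomized polynomial-time algorithm builds an instance with at most $\Delta^{80}$ regions and a number $Z>0$ such that $z_{IP}\le2Z\tau$ and $z_{LP}\le2Z\tau^*$. With probability at least $1/2$, also $z_{IP}\ge Z\tau/8$.*

The construction, given in Appendix A.2, replaces each set by many hubs and each element by many sites. The sites around a hub share few enough regions for one vehicle. A vehicle that moves between hubs meets too many regions to be useful.

*Proof of Theorem 2.* Let $\Delta=\lfloor s^{1/80}\rfloor$ and $j=\lfloor\log_4\Delta\rfloor$. Take $2j$ sets, with one element lying in exactly each choice of $j$ of them. Then $\tau^*\le2$ and $\tau=j+1$, so the gap is at least $(j+1)/32$.

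A ratio $\rho$ would let us estimate $\tau$ within a factor $16\rho$ with high probability, by repetition. But for large $B$, approximating the domination number of graphs of maximum degree $B$ within $\ln B-O(\ln\ln B)$ is $\mathcal{NP}$-hard (Chlebík and Chlebíková 2008). This is a covering problem with $\Delta=B+1$. □

### 4.2. Many regions

The instances above have exponentially many customers in $s$. The next ones are small.

**Theorem 3.** *For every large $s$, there is an instance of $\mathcal D^{part}$ on a tree metric, with at most $s$ regions and at most $s$ customers, whose gap is $\Omega(\log s/\log\log s)$.*

Let $q$ be a large prime and $a=\lfloor\ln q/(20\ln\ln q)\rfloor$. The following lemmas are proved in Appendices A.3 and A.4. The second uses the hairbrush argument of Wolff (1999).

**Lemma 3.** *There is a list of $q$ lines of $\mathbb F_q^2$ with the following property. Let $X$ be the set of points on at least $a$ lines of the list, counted with multiplicity. Then any family of at most $q/10$ lines misses at least $q^{1.9}$ points of $X$.*

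**Lemma 4.** *Let $A\subseteq\mathbb F_q^3$ with $|A|\le q^2$, and call a plane $\Pi$ heavy if $|A\cap\Pi|\ge q^{1.6}$. Then $\sum_{\Pi\text{ heavy}}|A\cap\Pi|\le2q^2$. Any family of at most $q^2$ lines, none contained in a heavy plane, has at most $8q^{2.8}$ incidences with $A$.*

*Proof of Theorem 3.* Take $q$ between $s^{1/5}/2$ and $s^{1/5}$. The regions are the points of $\mathbb F_q^3$, and $C=q^2$. The sites are the lines of $\mathbb F_q^3$ with direction $(x,1)$ for some $x\in X$. There is a customer $(y,k)$ whenever $k\in y$, so $n\le q^5$. The tree is a star, with the sites at distance $1/2$ from its center and the depot at distance $q^2/2$. A shortest route through $j$ sites costs $q^2+j$.

Each line of the list determines $q$ parallel planes of $\mathbb F_q^3$. The sites inside one such plane can be served by one route of cost at most $2q^2$. Giving these routes weight $1/a$ covers every customer, so $z_{LP}\le2q^4/a$.

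Suppose an integer solution costs at most $q^4/40$. Split its routes into at most $q^2/40$ routes with at most $q^2$ sites each. A route with region set $A$ *opens* the pair $(\Pi,k)$ if $\Pi$ is heavy for $A$ and $k\in A\cap\Pi$. By Lemma 4, at most $q^4/20$ pairs are opened. So at least half of the regions occur in at most $q/10$ opened pairs.

Call $(y,k)$ *closed* if there is no opened pair $(\Pi,k)$ with $y\subseteq\Pi$. By Lemma 3, each of these regions has at least $q^{1.9}$ closed customers, for a total of at least $q^{4.9}/2$. The site of a closed customer lies in no heavy plane of the route serving it. By Lemma 4, the solution therefore serves at most $q^{4.8}/5$ closed customers, a contradiction. The gap is at least $a/80$. □

## 5. Lower bound for $\mathcal D^{card}$ in the plane

**Theorem 4.** *For every large $n$, there is an instance of $\mathcal D^{card}$ with $\Gamma=1$ and at most $n$ customers in the Euclidean plane whose gap is $\Omega(\log\log n/(\log\log\log n)^2)$.*

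We repeat, at many scales, a point set that is much cheaper to cover fractionally by lines than integrally. Every solution is almost straight at one of the scales, and there it must pay for an integer cover. This last step is coarse differentiation, as in Lee and Raghavendra (2010).

### 5.1. Covering points by lines

Let $a$ be a large integer and put $m=2a$, $q=m^{7a}$ and $N=q/m$. We use the norm $\|(x,y)\|=\sqrt{x^2+(y/m)^2}$, which is Euclidean after scaling the vertical axis. A *lattice line* is a line through two points of $\mathbb Z^2$. Its *weight* is the norm of its primitive integer direction vector. Vertical lines have weight $1/m$, and all others have weight at least $1$.

**Lemma 5.** *There are an absolute constant $\varepsilon>0$, a set $X\subseteq\{0,\dots,q-1\}\times\{0,\dots,mq-1\}$, and a list of at most $2N$ lines $y=\alpha x+\beta$ with integers $0\le\alpha<m$ and $|\beta|\le mq$, such that:*

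*(i) each point of $X$ lies on at least $a$ lines of the list;*

*(ii) each family of lattice lines covering $X$ has weight at least $\omega=\varepsilon N/\ln m$.*

The proof is in Appendix A.5. Related configurations, in dual form, appear in the lower bounds for epsilon-nets of Alon (2012), Balogh and Solymosi (2018) and Balogh and Samotij (2020). We take the idea of sparse random sampling from the last two papers.

Put $W=2mq^2$, $\rho=2q$, $L=\rho W$ and $\mathcal X=X+W\mathbb Z^2$. We call the translates $X+Wz$ *copies*. The *price* of a subset of $\mathcal X$ is the least total weight of lattice lines covering it, where each copy is covered separately.

**Lemma 6.** *A subset of $\mathcal X$ lying on a curve of length at most $L$ has price at most $2\rho W$. If the subset is collinear, its price is at most $3\rho$.*

*Proof.* Lattice points are at least $1/m$ apart. So the subset has at most $mL+1$ points, and one vertical line per point gives the first bound.

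Now let the subset be collinear. Distinct copies are at least $W/(2m)$ apart. If each copy contains at most one of the points, vertical lines cost at most $(2m\rho+1)/m\le3\rho$.

Otherwise the primitive direction $v$ of the line has $|v_1|<q$ and $|v_2|<mq$, so $\|v\|\le\rho$. For two of the points $x+Wz$ and $x'+Wz'$,
$$W|\det(v,z-z')|=|\det(v,x-x')|<W.$$
Hence $z-z'$ is an integer multiple of $v$. Since $\|z-z'\|\le\rho+1$, at most $(\rho+1)/\|v\|+1$ copies are met. Each costs at most $\|v\|$, for a total of at most $3\rho$. □

### 5.2. The instance

Put
$$h=W(20mL^2)^2,\qquad Q=Wh,\qquad \Lambda=Q^{h+1},\qquad Z=\frac{m\Lambda^2}{WQ}.$$
The days are the residues modulo $Q^h$, and the depot is the origin. For each level $j\in\{1,\dots,h\}$, each $e\in\{0,\dots,Q^{j-1}-1\}$ and each
$$z\in\mathcal X\cap\big([0,\Lambda/Q^j)\times[0,m\Lambda/Q^j)\big),$$
create a customer $(j,e,z)$ at the point $Q^jz+(0,WQe)$. Its window consists of the days $t\equiv e\pmod{Q^{j-1}}$. Ordering the days by their reversed base-$Q$ digits makes all windows intervals, so Lemma 1(b) applies.

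**Lemma 7.** $z_{LP}\le90ZN/a$.

*Proof.* For each line $(\alpha,\beta)$ of the list and each $u\in\mathbb Z$, consider the *guide*
$$y=\alpha x+WQu+\beta\sum_{i=1}^hQ^i,$$
to be used on day $u\bmod Q^h$. Take a customer $(j,e,z)$. For at least $a$ lines of the list, $z_2=\alpha z_1+\beta+Wz'$ with $z'\in\mathbb Z$. For each of them, assign the customer to the guide with
$$u=e+Q^{j-1}\Big(z'-\frac{\beta}{W}\sum_{i=j+1}^hQ^{i-j}\Big).$$
As $W$ divides $Q$, this is an integer congruent to $e$ modulo $Q^{j-1}$. The guide passes at vertical offset $\beta\sum_{1\le i<j}Q^i$ from the customer, hence within distance $2qQ^{j-1}$.

A guide receives at most $\Lambda/Q^j$ locations of level $j$, so all its detours cost at most $4qh\Lambda/Q\le\Lambda$. Following the guide costs at most $2\Lambda$, and every customer is within $3\Lambda$ of the depot. Thus each guide gives a feasible route of cost at most $9\Lambda$.

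For fixed $(\alpha,\beta)$, the intercepts of the guides in use lie in an interval of length $4m\Lambda$. So there are at most $5m\Lambda/(WQ)$ of them. Give every route weight $1/a$. □

**Lemma 8.** $z_{IP}\ge Z\omega/6$.

*Proof.* Assign each route of an optimal solution to a common day of its windows. Concatenate the routes of each day into a unit-speed walk, and let it wait at the depot until its duration is a multiple of $LQ^h$. The total duration $M$ is at most $z_{IP}+LQ^{2h}\le z_{IP}+Z$.

For $j=0,\dots,h$, cut the walks into *$j$-pieces* of duration $L_j=LQ^j$. The velocity of a piece is its displacement divided by $L_j$. Let $E_j$ be the sum of $L_j\|v\|^2$ over the velocities $v$ of all $j$-pieces, so that $0\le E_j\le M$.

A $j$-piece with velocity $v$ consists of $Q$ smaller pieces, whose velocities $v_i$ have mean $v$. Call $\frac1Q\sum_i\|v_i-v\|^2$ its *variance*. Then $E_{j-1}-E_j$ equals $L_j$ times the sum of the variances of all $j$-pieces. Fix $j\ge1$ with $E_{j-1}-E_j\le M/h$. Call a $j$-piece *bent* if its variance exceeds $W/h$. At most $M/(WL_j)$ pieces are bent.

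By Cauchy–Schwarz, any other piece stays within $L_j\sqrt{W/h}+L_{j-1}$ of its chord. After scaling by $Q^{-j}$, this distance is at most $\delta=1/(10mL)$. Three points of the scaled piece therefore span an area of at most $\delta(L+2\delta)<1/(2m)$. A nondegenerate lattice triangle has area at least $1/(2m)$ in our norm. The level-$j$ customers served by the piece share the same $e$, so they are collinear.

Level $j$ consists of $Q^{j-1}m\Lambda^2/(WQ^j)^2=Z/(WQ^j)$ copies of $X$, each of price at least $\omega$. Lemma 6 gives
$$\frac{Z\omega}{WQ^j}\le3\rho\frac{M}{L_j}+2\rho W\frac{M}{WL_j}=\frac{5M}{WQ^j}.$$
Hence $z_{IP}\ge Z(\omega/5-1)\ge Z\omega/6$. □

*Proof of Theorem 4.* By Lemmas 7 and 8, the gap is $\Omega(a/\log a)$. There are at most $m\Lambda^2$ customers, and $\log\log(m\Lambda^2)=O(a\log a)$. Choose the largest $a$ with $m\Lambda^2\le n$. □

The same instances give this lower bound, in the plane, for the covering relaxation of inventory routing rounded by Bosman and Olver (2020). Combining Theorems 1, 3 and 4 gives our main result.

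**Corollary 2.** *Let $1\le s\le n$ and $g=\log s+\log\log n$. The worst gap over instances of $\mathcal D^{knap}$ with at most $n$ customers and at most $s$ regions is $O(g)$ and $\Omega(g/\log^2g)$.*

## 6. Conclusion

For metric costs and a free number of vehicles, the constant integrality gap of the deterministic CVRP does not survive knapsack uncertainty. The loss is nevertheless only doubly logarithmic in the number of customers and logarithmic in the number of regions, and the two terms add.

Several questions remain. Corollary 2 leaves a factor $\log^2g$. Our gap instances have large deviations, and we have not studied the effect of capacity or rank-1 cuts on them. Finally, Theorem 4 bounds the relaxation only, so a constant-factor algorithm in the plane may still exist.

## Appendix A. Missing proofs

### Appendix A.1. Proof of Proposition 1

For each type with $b^\top\theta\le C$, put $\sigma_i^\theta=d_i(\theta_{k(i)})/(C-b^\top\theta)$. Introduce a circulation $x^\theta\ge0$ and variables $v_{i\theta}\ge0$, fixed to zero when $\sigma^\theta_i=\infty$. Solve
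$$\min\ \sum_\theta c^\top x^\theta+\sum_{i,\theta}2c_{0i}\sigma_i^\theta v_{i\theta}\quad\text{s.t.}\quad\sum_\theta v_{i\theta}=1,\quad x^\theta(\delta^-(S))\ge v_{i\theta}\ \ (i\in S\subseteq V^0).$$
The cut constraints can be separated by minimum cuts. By (1) and the argument for (2), the optimum is at most $2z_{LP}$.

We use the packing theorem of Bang-Jensen et al. (1995), in the weighted form of Post and Swamy (2015). Given a rational circulation $x$, it finds in polynomial time weighted arborescences rooted at $0$, not necessarily spanning, that use each arc with weight at most $x$. Each node $i$ appears with weight at least the smaller of $1$ and the maximum flow from $0$ to $i$.

Apply this to each $x^\theta$. Double and shortcut the arborescences, drop customers so that $i$ has weight exactly $v_{i\theta}$, and apply Lemma 2. The result costs at most twice the optimum above. □

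### Appendix A.2. Proof of Proposition 2

**Construction.** Put
$$\beta=\Delta^{-9},\qquad \ell=\Delta^{40},\qquad L=2\Delta\ell,\qquad s=\Delta^{80},\qquad C=2\beta s.$$
A *label* is a vector $g=(g_0,\dots,g_s)$ with $g_0\in U$ and $g_k\in\{0,\dots,\Delta^9-1\}$ for $k\ge1$. Let $J$ be the number of labels and $Z=LJ$. There is a *hub* $z=(S,g)$ for each $S\in\mathcal S$ and each label $g$. Its region set is $A(z)=\{k\ge1: g_k=0\}$.

For each $u\in U$, create $\ell J$ sites independently. A site $y$ draws a set $N(y)$ containing each region independently with probability $\beta^2$. Given $N(y)$, it draws an independent label $g^S$ for each $S\ni u$, with independent coordinates:

- $g^S_0$ is uniform;
- $g^S_k=0$ for $k\in N(y)$;
- for other $k$, $g^S_k=0$ with probability $\beta/(1+\beta)$, and $g^S_k$ is otherwise uniform among the nonzero values.

Each $g^S$ is then uniformly distributed. Join $y$ to the hubs $(S,g^S)$ by unit edges. Note that $N(y)\subseteq A(z)$ for adjacent $y$ and $z$.

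Call a simple path with between $2$ and $L+2$ edges *bad* if its ends violate the applicable condition:
$$\begin{aligned}|A(z)\cap A(z')|&\le4\beta^2s&&\text{(two hubs)},\\ |N(y)\cap N(y')|&\le2\beta^3s&&\text{(two sites, two edges)},\\ |N(y)\cap N(y')|&\le4\beta^4s&&\text{(two sites, more edges)}.\end{aligned}\tag{A.1}$$
Delete each site that lies on a bad path, has $|N(y)|>2\beta^2s$, or is adjacent to a hub with $|A(z)|>C$. Join the remaining sites to the depot by edges of length $L/2$, and use shortest-path costs. The customers are the pairs $(y,k)$ with $y$ remaining and $k\in N(y)$.

**Upper bounds.** One route of cost at most $L+2\deg(z)$ serves all sites adjacent to a hub $z$. These routes cost at most $2Z$ for all hubs of a set $S$, and they serve all sites of all elements of $S$. Hence $z_{IP}\le2Z\tau$ and $z_{LP}\le2Z\tau^*$.

**Two likely events.** Fix the distinct sites of a potential path and the sets of its hubs. Each hub that must be shared by consecutive sites contributes a factor $1/J$ to the probability that all these coincidences occur. Given that they do, the region sets along the path form a Markov chain with independent coordinates.

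In this chain, a region of a hub passes to the next site with probability $\beta$. Whatever its state at one hub, a region belongs to the next hub with probability at most $2\beta$. So each intersection in (A.1) has mean at most half its bound. By Chernoff's inequality, it exceeds the bound with probability at most $e^{-\beta^4s/3}$. The same estimate holds for the two size conditions.

A given site is therefore deleted with probability at most
$$2(L+3)^2(\Delta^2\ell)^{L+2}e^{-\Delta^{44}/3}\le e^{-\Delta}.$$
With probability at least $3/4$, at most a fraction $\beta^2/(4\Delta)$ of all sites is deleted.

Next fix $u$, $k$, and sets of labels $O_S$ for $S\ni u$. Consider the fraction of the sites of $u$, before deletion, with $k\in N(y)$ and $g^S\notin O_S$ for all $S\ni u$. By Hoeffding's inequality, it falls more than $\beta^2/(4\Delta)$ below its mean with probability at most $e^{-\Delta^2J/8}$. There are at most $|U|s2^{\Delta J}$ choices, so with probability at least $3/4$ this happens for none. We assume both events from now on.

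**Pieces.** Expand an optimal solution into walks in the graph. An excursion from the depot that uses $x$ unit edges costs $L+x$. Cut it into $\lfloor x/L\rfloor+1$ *pieces* of at most $L$ unit edges. There are $P\le z_{IP}/L$ pieces. Each visits at most $L$ sites and inherits from its route a set $A^*$ of at most $C$ regions.

A hub is *heavy* for a piece if it is adjacent to at least $\ell/(24\Delta^2)$ of its sites. A piece has at most $48\Delta^4$ heavy hubs. It *opens* $(z,k)$ if $z$ is heavy and $k\in A^*\cap A(z)$. By (A.1), it opens at most
$$C+(48\Delta^4)^2\,4\beta^2s\le3\beta s$$
pairs. Call a customer $(y,k)$ *closed* if no piece opens a pair $(z,k)$ with $z$ adjacent to $y$.

A piece can serve closed customers only in the set $Y$ of its sites that are adjacent to none of its heavy hubs. A site of $Y$ shares a hub with at most $\ell/(24\Delta)$ others in $Y$. By Cauchy–Schwarz and (A.1),
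$$\Big(\sum_{y\in Y}|N(y)\cap A^*|\Big)^2\le C\sum_{y,y'\in Y}|N(y)\cap N(y')|\le2\beta s\Big(2L\beta^2s+\frac{L\ell}{12\Delta}\beta^3s+4L^2\beta^4s\Big)\le(\beta^2s\ell)^2.$$
So there are at most $P\beta^2s\ell$ closed customers.

**Counting closed customers.** Let $O_{S,k}$ be the set of labels $g$ for which $((S,g),k)$ is opened. Draw a set $N$ conditioned on $k\in N$, and then labels $g^S$ as above for *all* $S\in\mathcal S$. Each $g^S$ is uniform among the $\beta J$ labels with $g_k=0$. The sets with $g^S\in O_{S,k}$, together with one set for each element they miss, form a cover. Therefore
$$\sum_{u\in U}\Pr\big[g^S\notin O_{S,k}\ \forall S\ni u\;\big|\;k\in N\big]\ge\tau-\frac{1}{\beta J}\sum_S|O_{S,k}|.$$
Multiply by $\beta^2\ell J$ and sum over $k$. Sampling errors and deletions each remove at most $\beta^2s\ell J|U|/(4\Delta)$ customers, and $|U|\le\Delta\tau$. Hence there are at least $\beta^2s\ell\,(J\tau/2-3P)$ closed customers. Comparing the two counts gives $P\ge J\tau/8$, so $z_{IP}\ge Z\tau/8$. □

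### Appendix A.3. Proof of Lemma 3

Draw the $q$ lines independently and uniformly. Fix a family $F$ of at most $q/10$ lines, and let $Y_0$ be the set of at least $0.9q^2$ points it misses. Reveal the random lines one by one, in phases $t=1,\dots,a$.

Phase $t$ builds a set $Y_t\subseteq Y_{t-1}$, initially empty. A line is *good* if it contains at least $|Y_{t-1}|/(4q)$ points of $Y_{t-1}\setminus Y_t$. In that case, add exactly $\lceil|Y_{t-1}|/(4q)\rceil$ of these points to $Y_t$. The phase ends after $\lfloor q/(2a)\rfloor$ good lines. A completed phase has
$$|Y_{t-1}|/(16a)\le|Y_t|\le|Y_{t-1}|/2.$$
Since $(16a)^a\le q^{1/20}$, all completed sets have at least $q^{1.9}$ points. If all phases end, then $Y_a\subseteq X$ and $F$ misses $Y_a$.

A random line contains a given point with probability $1/q$, and two given points with probability less than $1/q^2$. Its intersection with $Y_{t-1}\setminus Y_t$ thus has mean at least $|Y_{t-1}|/(2q)$ and variance at most its mean. By Chebyshev's inequality, each line fails to be good with conditional probability at most $8q^{-0.9}$.

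If the phases do not all end, at least $q/2$ lines are not good. This has probability at most $2^q(8q^{-0.9})^{q/2}$. There are at most $(2q^2)^{q/10}$ families $F$, and the product of these two numbers tends to $0$. □

### Appendix A.4. Proof of Lemma 4

Two planes share at most $q$ points. So any $j$ heavy planes satisfy
$$jq^{1.6}\le\sum|A\cap\Pi|\le q^2+j^2q/2.$$
This fails for $j=\lceil2q^{0.4}\rceil$. Hence there are fewer heavy planes than that, and the first claim follows.

Let $D=4q^{0.8}$, and suppose there are more than $2q^2D$ incidences. Repeatedly deleting points and lines of degree at most $D$ leaves a nonempty configuration with all degrees above $D$. Fix one of its lines $y$. At least $D(D-1)$ other lines of the configuration meet $y$, and each has at least $D-1$ points of $A$ outside $y$.

Any $j\le D$ of these lines contain together at least $j(D-1)/2$ points of $A\setminus y$. No plane through $y$ is heavy, so each contains fewer than $\lfloor D\rfloor$ of these lines. The planes through $y$ are disjoint outside $y$. Summing over them gives $|A|\ge D(D-1)^2/2>q^2$, a contradiction. □

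### Appendix A.5. Proof of Lemma 5

Let $B$ be the box in the statement. A *cyclic line* is a set $\{(x,y)\in B: y\equiv\alpha x+\beta \pmod{mq}\}$ with $0\le\alpha<m$ and $0\le\beta<mq$. An *item* is one of the $m^2q$ cyclic lines or one of the $q$ columns of $B$. Each point lies on $m=2a$ cyclic lines, and two points share at most one item. Let $\pi$ give mass $1/2$ to the cyclic lines and $1/2$ to the columns, uniformly within each group.

Draw $N$ items independently from $\pi$. Let $X$ be the set of points on at least $a$ distinct drawn cyclic lines. Each cyclic line is contained in two ordinary lines, with intercepts $\beta$ and $\beta-mq$. These form the list, so (i) holds.

A *star* at a point consists of its column and $a$ distinct cyclic lines through it. Fix a family $F$ of at most $N$ nonvertical lines. Call a sequence of items *$F$-free* if it contains no star at a point missed by $F$. Put $n_0=N/m^3$ and $\gamma=1/5000$.

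**Claim 1.** *If $\nu$ is within total variation distance $1/40$ of $\pi$, then $n_0$ independent draws from $\nu$ are $F$-free with probability at most $e^{-n_0/(100m^2)}$.*

*Proof.* Call an item *light* if its $\nu$-mass is less than half its $\pi$-mass. Light items have $\pi$-mass at most $1/20$. So at most $1/10$ of the points have a light column, and at most $1/5$ have more than $a$ light cyclic lines. The family $F$ covers at most $Nq=|B|/m^2$ points. Hence we can choose $|B|/2$ points missed by $F$, each with one star that has no light item.

Make a Poisson number of draws with mean $n_0/2$. Items then appear independently. A cyclic line that is not light appears with probability at least $p=n_0/(16m^2q)=1/(16m^6)$. A column that is not light appears with probability at least $p'=n_0/(16q)$. Thin the draws to these exact probabilities.

The expected number of chosen stars that appear is $\mu=mq^2p^ap'/2$. We have $\mu\ge n_0$, because $mqp^a\ge32$. Let $\bar\Delta$ be the sum of the joint probabilities over ordered pairs of intersecting chosen stars, including equal pairs. Then
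$$\frac{\bar\Delta}{\mu^2}\le\frac{1+aqp^{a-1}p'+mqp^a}{\mu}\le\frac{1+16m^2+32}{n_0}\le\frac{48m^2}{n_0}.$$
By Janson's inequality (Janson et al. 2000, Section 2.2), no chosen star appears with probability at most $e^{-\mu^2/(2\bar\Delta)}\le e^{-n_0/(96m^2)}$. The Poisson variable is at most $n_0$ with probability at least $1/2$, so passing to exactly $n_0$ draws at most doubles this bound. □

**Claim 2.** *$N$ independent draws from $\pi$ are $F$-free with probability less than $e^{-\gamma N}$.*

*Proof.* We condition to reduce correlations, as in Raghavendra and Tan (2012) and Kozma and Samotij (2023). Suppose the claim fails, and condition the sequence on being $F$-free. Let $e_t$ be the expected relative entropy, with respect to $\pi$, of the $t$-th item given its predecessors. The chain rule gives $\sum_te_t\le\gamma N$. By exchangeability and convexity, $e_t$ is nondecreasing, so $e_{N/2}\le2\gamma$.

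Split the first half of the sequence into $m^3/2$ blocks of length $n_0$. Some block $t+1,\dots,t+n_0$ has $e_{t+n_0}-e_{t+1}\le4\gamma/m^3$. Given the first $t$ items, let $\xi$ be the law of this block and $\nu$ the common law of its entries. Then $\mathbb E\,D(\nu\|\pi)\le2\gamma$ and
$$\mathbb E\,D(\xi\|\nu^{n_0})=\sum_{j=1}^{n_0}(e_{t+j}-e_{t+1})\le4\gamma n_0/m^3.$$
For some value of the first $t$ items, both divergences are at most three times these bounds. By Pinsker's inequality, $\nu$ is then within $\sqrt{3\gamma}<1/40$ of $\pi$. But $\xi$ is supported on $F$-free sequences, so Claim 1 gives $D(\xi\|\nu^{n_0})\ge n_0/(100m^2)>12\gamma n_0/m^3$, a contradiction. □

Take $\varepsilon=\gamma/8$. We count the families of nonvertical lattice lines through points of $B$ with total weight at most $\omega$. For an integer $r\ge1$, the lines with weight in $[r,r+1)$ have at most $4mr^2$ directions, with at most $3rmq$ lines per direction. So there are at most $12m^3Nr^3$ such lines, and the number of families is at most
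$$m^{4\omega}\prod_{\text{lines}}\big(1+m^{-4\,\mathrm{weight}}\big)\le\exp\Big(4\varepsilon N+12m^3N\sum_{r\ge1}r^3m^{-4r}\Big)\le e^{5\varepsilon N}.$$
Each of them has at most $N$ lines. By Claim 2, the draws are $F$-free for one of these families with probability at most $e^{-3\varepsilon N}$.

Finally, reveal which draws are cyclic lines, and their values. This determines $X$. Suppose $X$ has a cover of weight at most $\omega$. Fix a minimal one, and let $F$ be its nonvertical part. The cover contains at most $m\omega\le\varepsilon q$ vertical lines. With conditional probability at least $(1-\varepsilon)^N\ge e^{-2\varepsilon N}$, no drawn column is among them. In that case every star is at a point covered by $F$, so the draws are $F$-free.

Hence such a cover exists with probability at most $e^{2\varepsilon N}e^{-3\varepsilon N}<1$. Some outcome therefore satisfies (ii). □
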